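\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=false]{hyperref}

\newcommand{\bool}{\{0,1\}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cls}[1]{\mathrm{#1}}
\newcommand{\NP}{\cls{NP}}
\newcommand{\FP}{\cls{FP}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\SE}{\mathit{SE}}
\newcommand{\SD}{\mathit{SD}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Succ}{\mathbf{Succ}}
\newcommand{\InSec}{\mathbf{InSec}}
\newcommand{\Inj}{\mathtt{Inj}}
\newcommand{\Loss}{\mathtt{Loss}}
\newcommand{\range}{\mathrm{range}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Under DDH or LWE, the Isomorphism Conjecture\\
Fails Relative to a Public Random String}
\author{Claude}
\date{Autonomous unpublished manuscript}

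\begin{document}
\maketitle

\begin{abstract}
Berman and Hartmanis conjectured that all NP-complete sets are
polynomial-time isomorphic. The conjecture is known to fail relative to a
random oracle, an object far too large for an efficient machine to read. We
show that it fails with probability one when the machines merely share a
random string that they read from left to right (a random tally oracle). We
assume that either the decisional Diffie--Hellman problem, in groups generated
with public coins, or learning with errors is hard for polynomial-size
circuits. If in addition promise-BPP equals promise-P, the conjecture fails
relative to a fixed string computable in barely superpolynomial time. The
unrelativized conjecture remains open.

The proof goes through steganography. An isomorphism yields a stegosystem that
hides polynomially many bits in one document. Under either hardness
assumption, we construct a high-entropy channel with a uniformly random seed
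on which no efficient stegosystem does so, even when sender and receiver are
given the seed.
\end{abstract}

\section{Introduction}

A stegosystem conveys a hidden message through the choice of innocent-looking
documents. The generic method is rejection sampling: draw documents from the
channel until one hashes to the next $w$ bits of the message~\cite{HLvA02}.
Dedi\'c, Itkis, Reyzin and Russell~\cite{DIRR09} proved that its cost, about
$2^w$ samples per document, cannot be avoided by a sender who is only able to
sample. Their hard channel is generated from a short seed, and their proof
keeps that seed away from the sender and the receiver. They asked what can be
proved once it is handed over.

The same question lies at the center of a much older problem. Berman and
Hartmanis~\cite{BH77} conjectured in 1977 that any two NP-complete sets are
related by a bijection that is computable and invertible in polynomial time.
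The rival conjecture goes back to Joseph and Young~\cite{JY85}. It says that,
for some injective one-way function $f$, the NP-complete set $f(\SAT)$ is not
isomorphic to $\SAT$.

An isomorphism from $\SAT$ to $f(\SAT)$ hides messages among the outputs of
$f$. The sender writes the message as an obviously satisfiable formula and
applies the isomorphism. The receiver applies the inverse. This puts
$n^{\Omega(1)}$ bits into a valid $n$-bit document, where polynomial-time
rejection sampling manages $O(\log n)$. Kurtz, Mahaney and Royer~\cite{KMR95}
excluded such a map when $f$ is a random black box. We exclude it for a
function whose entire description is public.

\subsection{Model}
All machines have access to one infinite binary string $\omega$. They pay $i$
steps to read its $i$th bit, so $\omega$ is a \emph{tally} oracle. The
verifiers that define NP, the reductions, and the isomorphisms all get the same
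$\omega$. For random $\omega$ this is the common random string model of
cryptography. If the $i$th bit of $\omega$ is computable in time polynomial in
$i$, it is the ordinary model of computation.

For steganography we use a finite version of the model. The channel is
described by a uniformly random seed. The encoder and the decoder are designed
before the seed is drawn, and then receive all of it as input.

\subsection{Desirable Characteristics of a Counterexample}
A relativized counterexample is informative to the extent that its oracle
leaves computation undisturbed.

\paragraph*{Readable.}
A random oracle hides almost all of its relevant bits from every efficient
machine, and this can reverse true statements. For example,
$\cls{IP}=\cls{PSPACE}$ fails relative to it~\cite{CCG94}. A string hides
nothing, since a machine can copy the whole relevant prefix into its input.
The Cook--Levin theorem and $\cls{IP}=\cls{PSPACE}$ therefore hold relative to
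every string.

\paragraph*{Typical.}
The oracle should not be tailored to the conclusion. A uniformly random string
supplies only coin tosses. By the argument of Bennett and Gill~\cite{BG81},
$\cls{P}=\NP$ holds relative to almost every string exactly when
$\NP\subseteq\cls{BPP}$. In particular, the Joseph--Young conjecture cannot be
proved relative to a random string without proving
$\NP\not\subseteq\cls{BPP}$, so we must expect to make an assumption.

\paragraph*{Nearly Efficient.}
Alternatively, one may ask for a single string that is as easy to compute as
possible. A counterexample relative to a polynomial-time string would refute
the original conjecture.

\subsection{Our Contributions}
Our results need a lossy trapdoor function with uniformly random keys, very
strong lossiness, and a recognizable lossy image
(Definition~\ref{def-lossy}). Such functions follow from either the decisional
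Diffie--Hellman assumption (DDH) with public-coin group generation, or learning
with errors (LWE) with polynomial modulus. In both cases hardness for
polynomial-size circuits suffices. Under either assumption we prove the
following.

\begin{itemize}
\item A lower bound for steganography with a known seed. For the lengths
$n=2^{2^i}$ there is an efficiently samplable channel, with a uniformly random
seed and min-entropy $n$ for nearly all seeds, on which no polynomial-size
stegosystem of rate $n^{\Omega(1)}$ is both reliable and secure against a
membership test (Theorem~\ref{thm-allrates}).

\item A counterexample relative to a random string. For almost every $\omega$
there is an injective polynomial-time $f$ such that, relative to $\omega$, the
set $f(\SAT)$ is NP-complete and is not isomorphic to $\SAT$
(Theorem~\ref{thm-random}). Thus the Berman--Hartmanis conjecture fails in this
model and the Joseph--Young conjecture holds.

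\item A counterexample relative to a nearly efficient string. If also
promise-BPP equals promise-P, the same conclusion holds for a string whose
$i$th bit is computable in time $i^{O(\alpha(i))}$. Here $\alpha$ is any
efficiently computable, nondecreasing, unbounded function, such as $\log^* i$
(Theorem~\ref{thm-fixed}).
\end{itemize}

We do not refute the unrelativized conjecture, nor its version for nonuniform
isomorphisms. We also answer only part of the question of~\cite{DIRR09}. Our
encoder and decoder have the whole seed, but the adversary's membership test
uses a trapdoor that they cannot compute from it.

\subsection{Related Work}

\paragraph{The Isomorphism Conjecture.}
The closest earlier result is the random-oracle theorem of~\cite{KMR95}. The
notion of a scrambling function and Proposition~\ref{prop-kmr} below come from
that paper. Kurtz~\cite{Kur83} had given an oracle relative to which the
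conjecture fails. Fenner, Fortnow and Kurtz~\cite{FFK96} gave one relative to
which it holds, and Rogers~\cite{Rog97} showed that it can hold together with
worst-case one-way functions. We know of no earlier construction of scrambling
functions relative to a tally oracle from a standard hardness assumption.

Without oracles, Ko, Long and Du~\cite{KLD86} used one-way functions to obtain
equivalent but nonisomorphic sets. Their sets are not known to be many-one
complete. Agrawal and Watanabe~\cite{AW09} showed under hardness assumptions
that reductions to NP-complete sets can be made injective and
length-increasing, which leaves invertibility as the remaining obstacle. They
proposed an ``easy cylinder'' property that would give nonuniform
isomorphisms, and Goldreich~\cite{Gol09} suggested a candidate counterexample
to it. For $\cls{AC}^0$ reductions the conjecture is a
theorem~\cite{AAR98,Agr11}.

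\paragraph{Bounds on Covert Communication.}
The bound of~\cite{DIRR09} combines a counting argument with a proof that the
encoder cannot guess new documents. An encoder that holds the seed can generate
all the documents it wants, so we need a different second step. Bounds for
publicly described distributions appear in the work on anamorphic-resistant
encryption~\cite{DG25,CCGM25,ABG25}. These papers limit the covert content of a
ciphertext to logarithmically many bits, using random oracles or extremely
lossy functions, which require exponential hardness. The idea of bounding
covert capacity by passing to a lossy mode is found in~\cite{CCGM25,ABG25}.
Our bound on the rate is weaker, and it needs only polynomial hardness.

\paragraph{Tools.}
Lossy trapdoor functions are due to Peikert and Waters~\cite{PW08}. We evaluate
several of them on one input, as in the correlated products of Rosen and
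Segev~\cite{RS09}. Using one trapdoor while other keys change is the idea
behind double encryption~\cite{NY90}, and combining tests that come from
different hybrids is familiar from no-signaling proofs~\cite{KRR14}. The
composition of lossy functions at several security levels is
Zhandry's~\cite{Zha16}; see~\cite{ADDR26} for a recent direct construction of
extremely lossy functions.

\section{Definitions}

\subsection{Isomorphisms Relative to a String}
For an infinite binary string $\omega$, let $\FP^\omega$ and $\NP^\omega$ be the
polynomial-time functions and the NP sets relative to the oracle
$\{1^i:\omega_i=1\}$. Machines are clocked, so their time bounds hold for every
$\omega$. Completeness refers to many-one reductions in $\FP^\omega$. Ordinary
$\SAT$ is $\NP^\omega$-complete for every $\omega$: append to the instance the
prefix of $\omega$ that the verifier can reach, and apply the Cook--Levin
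reduction.

A function $g\in\FP^\omega$ is \emph{invertible} if some $g'\in\FP^\omega$
satisfies $g'(g(x))=x$ for all $x$. Two sets are \emph{isomorphic} if an
invertible bijection of $\bool^*$ maps one onto the other. The isomorphism
conjecture relative to $\omega$ says that all $\NP^\omega$-complete sets are
isomorphic.

\begin{definition}
A function $f\in\FP^\omega$ is \emph{scrambling} relative to $\omega$ if it is
injective and length-increasing, and no invertible $g\in\FP^\omega$ maps all of
$\bool^*$ into $\range(f)$.
\end{definition}

Taking $g=f$ shows that a scrambling function is one-way in the worst case.

\begin{proposition}[\cite{KMR95}]\label{prop-kmr}
If $f$ is scrambling relative to $\omega$, then $f(\SAT)$ is
$\NP^\omega$-complete and $\SAT$ has no invertible reduction to it. In
particular, the isomorphism conjecture fails relative to $\omega$.
\end{proposition}

\begin{proof}
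A witness for $y\in f(\SAT)$ is a shorter formula $x$ with $f(x)=y$, together
with a satisfying assignment. Since $f$ is injective, it reduces $\SAT$ to
$f(\SAT)$. For a string $m$, let $\theta(m)$ be the conjunction of the variable
$z_0$ and, for each $i$, the literal $z_i$ or $\neg z_i$ according to the bit
$m_i$. Then $\theta$ is invertible and its values are satisfiable. If $g$ were
an invertible reduction, $g\circ\theta$ would be an invertible map into
$\range(f)$.
\end{proof}

\subsection{Steganography}
We adapt the model of~\cite{HLvA02,DIRR09}. Our channels do not depend on the
history.

\paragraph*{The Channel.}
A seed $\sigma$ specifies an efficiently computable function. A document is the
value of this function on a uniform input, and $\CC_\sigma$ is the set of
possible documents. When the function is injective, the min-entropy of the
channel equals its input length.

\begin{definition}
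A \emph{public-seed stegosystem} of rate $w$, length $l\ge1$ and size $t$ is a
pair of randomized circuits $(\SE,\SD)$ of total size at most $t$, counting
inputs and outputs. They share a key $K$ that is independent of $\sigma$. The
encoder maps $(\sigma,K,m)$, where $m\in\bool^{lw}$, to $l$ strings of the
length of a document. The decoder maps $\sigma$, $K$ and those strings to an
element of $\bool^{lw}$.
\end{definition}

\paragraph*{Stegosystem Success.}
Let $\Succ$ be the probability, for uniform $\sigma$ and $m$, that all $l$
strings lie in $\CC_\sigma$ and the decoder returns $m$. An upper bound on
$\Succ$ limits reliability and security together. Consider the adversary who
requests an encoding of a random message and tests its strings for membership
in $\CC_\sigma$. Suppose that, for all but a fraction $\beta$ of the seeds, this
adversary has advantage at most $\epsilon$ and decoding fails with probability
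at most $\rho$. Then $\Succ\ge1-\beta-\epsilon-\rho$.

\subsection{Lossy Functions}

\begin{definition}\label{def-lossy}
A \emph{lossy family} consists of an integer constant $a\ge1$ and
polynomial-time algorithms that take parameters $2\le\lambda\le d\le2^\lambda$
in unary. The parameters determine a positive key length, and every string
$\kappa$ of that length specifies an efficiently computable function
$F_\kappa:\bool^d\to\bool^{d\lambda^a}$. There are two randomized generators.
\begin{enumerate}
\item $\Inj$ outputs either $\bot$, or a key $\kappa$ and a circuit $I$ with
$I(F_\kappa(x))=x$ for all $x$. Its key, with $\bot$ counted as a possible
value, is within statistical distance $2^{-\lambda}$ of uniform.
\item $\Loss$ outputs a key $\kappa$ and a circuit $V$ that accepts every value
of $F_\kappa$. Except with probability $2^{-\lambda}$, the circuit $V$ accepts
at most $2^{\lambda^a}$ strings.
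\end{enumerate}
Let $\InSec_{\lambda,d}(t)$ be the largest advantage of a circuit of size $t$ in
distinguishing the key produced by $\Loss$ from a uniform key. The family is
\emph{secure} if $\max_{d\le p(\lambda)}\InSec_{\lambda,d}(p(\lambda))$ is
negligible in $\lambda$ for every polynomial $p$.
\end{definition}

Call a key \emph{regular} if $\Inj$ can output it. A uniform key is regular
except with probability $2^{-\lambda}$. For a regular key, $F_\kappa$ is
injective and has an inverting circuit of polynomial size.

\begin{proposition}\label{prop-families}
Each of DDH and LWE, as stated in Appendix~\ref{app}, implies that a secure
lossy family exists.
\end{proposition}

The two families are adaptations of known ones. The appendix verifies the
properties that we need.

\section{The Lower Bound}

Fix a lossy family, parameters $\lambda$ and $d$, and an integer $k\ge2$. The
seed is a list $\sigma=(\kappa_1,\dots,\kappa_k)$ of uniform keys, and the
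channel is given by
\[
 \varphi_\sigma(x)=\bigl(F_{\kappa_1}(x),\dots,F_{\kappa_k}(x)\bigr),
 \qquad x\in\bool^d .
\]

If all the keys were lossy, there would be too few documents to carry a long
message. This alone proves nothing. When the keys change, the encoder might
begin to output strings that are not documents at all. To notice this we need a
membership test. The natural test inverts one of the functions, and so it
disappears at the moment the last key becomes lossy.

Our solution uses $k$ partial tests. While key $i$ is invertible, we can confine
every component other than the $i$th to a small set. That weaker property can be
checked without knowing how key $i$ was generated, so it survives when key $i$
becomes lossy too. Every choice of $i$ leads to the same final experiment. In
that experiment, any two of the partial tests together cover all the
components.

Fix a stegosystem of rate $w$, length $l$ and size $t$. By averaging, we may
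fix its key $K$ without lowering $\Succ$. In the \emph{lossy experiment}, the
pairs $(\kappa_j,V_j)$ are drawn independently from $\Loss$, and a uniform
message is encoded and decoded. Split each of the encoder's $l$ strings into
$k$ components, and define the following events.
\begin{itemize}
\item $W$: decoding is correct, and for every $j$ the circuit $V_j$ accepts the
$j$th component of each string.
\item $W_i$: decoding is correct, and for every $j\ne i$ the circuit $V_j$
accepts the $j$th component of each string.
\end{itemize}

\subsection{Lower Bound When All Components Are Confined}

\begin{lemma}\label{lem-count}
An encoder that stays inside the small sets cannot send a long message. More
precisely, in the lossy experiment,
\[
 \Pr[W]\le 2^{(k\lambda^a-w)l}+k2^{-\lambda}.
\]
\end{lemma}

\begin{proof}
Except with probability $k2^{-\lambda}$, each $V_j$ accepts at most
$2^{\lambda^a}$ strings. Fix such keys and circuits, and fix the decoder's
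coins. At most $2^{k\lambda^a l}$ sequences of $l$ strings pass all the tests,
so the decoder returns at most that many messages on them. The event $W$
requires $m$ to be one of these messages, and $m$ is still uniform in
$\bool^{lw}$.
\end{proof}

\subsection{Successful Stegosystems Pass Each Partial Test}

Let $p$ be a polynomial, depending only on the family, such that each
experiment in the next proof can be carried out by a circuit of size
$t\cdot p(k,d)$. Put $\eta=\InSec_{\lambda,d}(t\cdot p(k,d))$.

\begin{lemma}\label{lem-partial}
Success on uniform seeds carries over to each partial test. More precisely, in
the lossy experiment, for every $i$,
\[
 \Pr[W_i]\ge\Succ-k\eta-2^{1-\lambda}.
\]
\end{lemma}

\begin{proof}
Begin with uniform keys and make four changes.

First, draw $(\kappa_i,I)$ from $\Inj$, counting $\bot$ as a failure. The
probability of success drops by at most $2^{-\lambda}$. Now, whatever the other
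keys are, a string $y=(y_1,\dots,y_k)$ belongs to $\CC_\sigma$ if and only if
\[
 \varphi_\sigma(I(y_i))=y .
\]
A circuit that holds $I$ can therefore run the stegosystem and decide whether
it succeeded, without knowing how the other keys were generated.

Second, replace those other $k-1$ keys, one at a time, by keys from $\Loss$. By
the preceding observation, each replacement changes the probability of success
by at most $\eta$. The circuits $V_j$ with $j\ne i$ now exist, so $W_i$ is
defined. Success implies $W_i$, because $V_j$ accepts every value of
$F_{\kappa_j}$. At this point
\[
 \Pr[W_i]\ge\Succ-2^{-\lambda}-(k-1)\eta .
\]

Third, make $\kappa_i$ uniform again. The event $W_i$ does not involve $I$, so
its probability drops by at most $2^{-\lambda}$.

Fourth, draw $\kappa_i$ from $\Loss$. A distinguisher given $\kappa_i$ can
generate the pairs $(\kappa_j,V_j)$ for $j\ne i$, run the stegosystem, and test
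$W_i$. So this change costs at most $\eta$. We have arrived at the lossy
experiment.
\end{proof}

\subsection{Lower Bound for a Uniform Seed}

\begin{theorem}\label{thm-layer}
For any lossy family, every public-seed stegosystem of rate $w$, length $l$ and
size $t$ for the channel $\varphi_\sigma$ satisfies
\[
 \Succ\le\frac1k+2^{(k\lambda^a-w)l}
 +k\cdot\InSec_{\lambda,d}\bigl(t\cdot p(k,d)\bigr)+(k+2)2^{-\lambda}.
\]
\end{theorem}

\begin{proof}
For $i\ne j$ we have $W_i\cap W_j=W$. The $k$ events $W_i\setminus W$ are
therefore disjoint, and one of them has probability at most $1/k$ in the lossy
experiment. For that $i$,
\[
 \Succ-k\eta-2^{1-\lambda}\le\Pr[W_i]\le\frac1k+\Pr[W]
\]
by Lemma~\ref{lem-partial}. Now apply Lemma~\ref{lem-count}.
\end{proof}

\subsection{Lower Bound for Every Polynomial Rate}

An isomorphism may stretch its input by any polynomial. We therefore need one
channel of entropy $n$ that defeats rate $n^{1/c}$ for every constant $c$.
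Theorem~\ref{thm-layer} calls for $\lambda$ below every fixed power of $n$,
while polynomial hardness calls for $\lambda$ above some fixed power.
Following~\cite{Zha16}, we compose layers with different values of $\lambda$.

Let $\lambda_j=2^{2^j}$. For $n=\lambda_i$, define $f_n$ on $\bool^n$ by
applying layers $j=\lceil i/2\rceil,\dots,i$ in this order. Layer $j$ is the
function $\varphi$ with $\lambda=k=\lambda_j$, with $d$ equal to the length of
its input, and with its own keys. The seed of $f_n$ is the list of all these
keys.

Layer $j$ multiplies the length by $\lambda_j^{a+1}$. Since
$\prod_{j\le i}\lambda_j<n^2$, all lengths lie between $n$ and $n^{2a+3}$. Thus
$f_n$ is computable in polynomial time from its seed. The seed has polynomial
length, and at least $n$ bits, because the last layer has $n$ keys.

Every layer has $\lambda_j\ge2^{\sqrt{\log n}}$. Hence we can choose $i_0\ge1$
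so that $d\le2^\lambda$ in all layers whenever $i\ge i_0$, and so that
\begin{equation}\label{eq-sum}
 \sum_{i\ge i_0}\ \sum_{j=\lceil i/2\rceil}^{i}\lambda_j2^{-\lambda_j}
 \le\frac18 .
\end{equation}
Call the lengths $n=\lambda_i$ with $i\ge i_0$ \emph{admissible}. For admissible
$n$, all keys of $f_n$ are regular except with negligible probability. In that
case the channel $f_n$ has min-entropy exactly $n$, and membership in it can be
tested by a polynomial-size circuit.

\begin{theorem}\label{thm-allrates}
Assume that the lossy family is secure. For every constant $c\ge1$ there is a
$\delta>0$ such that the following holds for all sufficiently large admissible
$n$. Every public-seed stegosystem for the channel $f_n$, of size at most $n^c$
and rate at least $n^{1/c}$, has $\Succ\le n^{-\delta}$.
\end{theorem}

\begin{proof}
Choose an integer $s$ with $(a+1)2^{-s}<1/c$. For $n=\lambda_i$ and $i\ge2s$,
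consider layer $j=i-s$. Its parameter is $\lambda=n^{2^{-s}}$. We turn the given
stegosystem into one for this layer alone.

Except with probability $s2^{-\lambda}$, the first key of each of the $s$ later
layers is regular. By averaging, we can fix the keys of all layers other than
$j$ so that this holds and the conditional probability of success is at least
$\Succ-s2^{-\lambda}$. Let $\psi$ be the composition of the later layers. There
is a polynomial-size circuit $\psi'$ with $\psi'(\psi(z))=z$ for all $z$.
Neither $\psi$ nor $\psi'$ depends on the seed $\sigma$ of layer $j$, which
remains uniform.

The new encoder runs the old one and applies $\psi'$ to each output string. The
new decoder applies $\psi$ to each string and runs the old decoder. If
$y\in\range(f_n)$, then $y=\psi(z)$ for some $z\in\range(\varphi_\sigma)$. In
that case the new encoder sends the valid document $z$, and the new decoder
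recovers $y$. So the new system succeeds whenever the old one does.

The size of the new system and the input length of layer $j$ are polynomial in
$n$, and hence in $\lambda$. Moreover, $k\lambda^a=\lambda^{a+1}\le w/2$ for
large $n$. Every term in Theorem~\ref{thm-layer} except $1/k=1/\lambda$ is
therefore bounded by a negligible function that does not depend on the
stegosystem. This gives $\Succ\le2/\lambda$ for large $n$, and we may take
$\delta=2^{-s-1}$.
\end{proof}

\section{The Construction Relative to a Random String}

Cut $\omega$ into consecutive blocks, one for each admissible length in
increasing order, and use block $n$ as the seed of $f_n$. For a string $x$, let
$n$ be the least admissible length greater than $|x|$, and put
\[
 f^\omega(x)=1^n\,0\,f_n\bigl(x\,1\,0^{\,n-|x|-1}\bigr).
\]
We have $n\le|x|^2$ for all long $x$, and block $n$ ends at a position
polynomial in $n$. So $f^\omega\in\FP^\omega$. It is length-increasing, and it
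is injective if every $f_n$ is.

For polynomial-time oracle machines $g$ and $g'$, run with oracle $\omega$,
define
\[
 X_w(\omega)=\Pr_{m\in\bool^w}
 \bigl[\,g(m)\in\range(f^\omega)\ \text{ and }\ g'(g(m))=m\,\bigr].
\]
The machines may read many blocks and may choose the length of their output
after doing so. The next lemma shows that this freedom does not help them.

\begin{lemma}\label{lem-fraction}
Assume that the lossy family is secure. For each pair $g,g'$ there is a function
$\xi(w)\to0$ with the following property. If the blocks $n<w/2$ are fixed
arbitrarily and the remaining blocks are uniform, then $\E[X_w]\le\xi(w)$.
\end{lemma}

\begin{proof}
Let $w^c$ bound the combined running time of the two machines on messages of
length $w\ge4$. If $m$ is counted in $X_w$, then $g(m)=1^n0y$ for some
admissible $n\le w^c$ and some $y\in\range(f_n)$.

Distinct counted messages have distinct images under $g$. The lengths $n<w/2$
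thus account for at most $\sum_{n<w/2}2^n\le2^{w/2+1}$ messages.

Consider an admissible $n$ between $w/2$ and $w^c$, and fix every block except
block $n$. The machines read at most $w^c$ of the fixed bits, which we hardwire
into circuits. The encoder runs $g$ and removes the prefix $1^n0$; it outputs
zeros if $g(m)$ has the wrong form or length. The decoder restores the prefix
and runs $g'$. This is a public-seed stegosystem for $f_n$ with $l=1$. Its rate
is $w\ge n^{1/c}$, and its size is polynomial in $n$ because $w\le2n$. It
succeeds on every message counted at length $n$. By
Theorem~\ref{thm-allrates}, for large $w$ these messages contribute at most
$n^{-\delta}\le(w/2)^{-\delta}$ to the expectation. Here $\delta$ and the
threshold for $w$ do not depend on the fixed bits.

Successive admissible lengths are related by squaring, so at most $2+\log_2c$ of
them lie between $w/2$ and $w^c$. For large $w$ we may take
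\[
 \xi(w)=2^{1-w/2}+(2+\log_2c)(w/2)^{-\delta}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm-random}
Assume that a secure lossy family exists, as it does under DDH or LWE. With
probability one over a uniform string $\omega$, there is a scrambling function
$f$ relative to $\omega$. Consequently, relative to almost every $\omega$, the
sets $\SAT$ and $f(\SAT)$ are NP-complete and are not isomorphic.
\end{theorem}

\begin{proof}
For each pair $g,g'$, Lemma~\ref{lem-fraction} gives $\E[X_w]\to0$. By Fatou's
lemma, $\liminf_wX_w(\omega)=0$ almost surely. There are countably many pairs,
so almost surely this holds for all of them at once. By~\eqref{eq-sum} and the
Borel--Cantelli lemma, almost surely all but finitely many keys in $\omega$ are
regular. Fix an $\omega$ with both properties.

At the finitely many lengths where $f_n$ is not injective, replace it by the
identity. The resulting function $f$ is in $\FP^\omega$, injective and
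length-increasing. Only finitely many of its values lie outside
$\range(f^\omega)$. Suppose that an invertible $g$, with inverse $g'$, mapped all
strings into $\range(f)$. Since $g$ is injective, it would map all but finitely
many strings into $\range(f^\omega)$. Then $X_w(\omega)=1$ for all large $w$, a
contradiction. So $f$ is scrambling, and Proposition~\ref{prop-kmr} applies.
\end{proof}

\subsection{Variants of the Counterexample}

\paragraph{Other Classes.}
The proof of Proposition~\ref{prop-kmr} uses two facts about NP. The class is
closed under images by length-increasing polynomial-time functions, and it has
a complete set that contains the range of an invertible function. Both facts
hold for $\cls{PSPACE}^\omega$, $\cls{EXP}^\omega$ and $\cls{NEXP}^\omega$.
Under the hypothesis of Theorem~\ref{thm-random}, each of these classes
therefore has nonisomorphic complete sets for almost every $\omega$.

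\paragraph{Constant-Depth Reductions.}
Suppose that the LWE family of Appendix~\ref{app} is subexponentially secure.
By this we mean that, for some $0<\epsilon<1$ and all large $\lambda$, we have
$\InSec_{\lambda,d}(t)\le2^{-\lambda^\epsilon}$ whenever
$d,t\le2^{\lambda^\epsilon}$. Then $f_n$ can be a single layer, with $d=n$ and
$\lambda=k=\lceil(\log n)^{2/\epsilon}\rceil$. Theorem~\ref{thm-layer} gives the
conclusion of Theorem~\ref{thm-allrates} with $2/\lambda$ in place of
$n^{-\delta}$. This bound still tends to zero, and the probabilities of
irregular keys are still summable, which is all that Lemma~\ref{lem-fraction}
and Theorem~\ref{thm-random} use.

Each output bit of this $f_n$ is a bit of a sum of key entries selected by the
input, so $f_n$ has polynomial-size threshold circuits of constant depth.
Compose it with the Cook--Levin reduction, which can be taken to be a
projection. For almost every $\omega$, the set $f(\SAT)$ is then complete under
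$\cls{TC}^0$ reductions whose circuits are constructible in $\FP^\omega$. Yet it
is not isomorphic to $\SAT$, even in polynomial time. Under this stronger
assumption, the isomorphism theorem for $\cls{AC}^0$ reductions~\cite{AAR98,Agr11}
has no analogue for such reductions relative to a random string.

\section{The Construction Relative to a Fixed String}

We now choose the blocks deterministically. The point is that whoever generates
the keys can keep their inverters. With these, one can verify that a proposed
encoder has failed on a particular message. Only the keys are written into
$\omega$.

Suppose that promise-BPP equals promise-P. This holds if some language in
$\cls{E}$ requires circuits of size $2^{\Omega(n)}$~\cite{IW97}. Then there is a
deterministic polynomial-time procedure $\mathtt{Find}$ which, given a circuit
that accepts at least half of its inputs, returns an accepted input. It fixes
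the input bits one at a time, using estimates of the conditional acceptance
probabilities.

\begin{theorem}\label{thm-fixed}
Assume that a secure lossy family exists and that promise-BPP equals promise-P.
Let $\alpha$ be a nondecreasing, unbounded function on the positive integers,
with $\alpha(i)\ge1$ computable in time polynomial in $i$. There is a string
$\omega$, whose $i$th bit is computable in time $i^{O(\alpha(i))}$, such that
$f^\omega$ is scrambling relative to $\omega$. The isomorphism conjecture fails
relative to this string.
\end{theorem}

\begin{proof}
List the pairs of clocked polynomial-time oracle machines as $(g_e,g'_e)$,
$e=1,2,\dots$, so that the $e$th pair is computable in time polynomial in $e$
and each pair occurs infinitely often. We define the blocks in order, recording
an inverter for every key. Start with $e=1$. At each step, let $n$ be the first
admissible length whose block is undefined.

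\paragraph{Ordinary Steps.}
If $e>\alpha(\sqrt n)$, form the circuit that runs $\Inj$ once for every key of
block $n$, using its input as the coins, and accepts if no run returns $\bot$.
By~\eqref{eq-sum}, it accepts at least $7/8$ of its inputs. Apply
$\mathtt{Find}$ and record the resulting keys and inverters.

\paragraph{Diagonal Steps.}
If $e\le\alpha(\sqrt n)$, put $w=2n$ and consider the following randomized test.
\begin{enumerate}
\item Use $\Inj$ to generate the keys of every block from $n$ through the first
admissible length that is at least $w^e$. Reject if any run returns $\bot$.
\item Choose $m\in\bool^w$ uniformly. Compute $y=g_e(m)$ and $m'=g'_e(y)$, using
the recorded and the newly generated blocks as the oracle. Reject if this takes
more than $w^e$ steps.
\item Accept if $m'\ne m$ or $y\notin\range(f^\omega)$.
\end{enumerate}
The available blocks contain at least $w^e$ bits, so every oracle query can be
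answered. They also include the one block that can determine whether
$y\in\range(f^\omega)$, since $|y|\le w^e$. We decide this membership by
inverting the layers, removing the padding and recomputing $f^\omega$.

Apply $\mathtt{Find}$ to the test, viewed as a circuit in its coins. If it
returns an accepted input, record the corresponding keys and inverters.
Otherwise carry out an ordinary step. In both cases increase $e$ by one.

\paragraph{Running Time.}
A diagonal step involves only lengths up to $w^{2e}$. Any step that starts at
$n$ therefore takes time $n^{O(\alpha(\sqrt n))}$. Suppose that position $i$
lies in block $n$, and that this is not the first block. The preceding block
has at least $\sqrt n$ bits, so $\sqrt n\le i$. Bit $i$ is determined by at most
$n$ steps, each starting at a length at most $n$. These take time
$i^{O(\alpha(i))}$ in total.

\paragraph{Completing the Proof.}
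Every key in $\omega$ is regular, so $f^\omega$ is injective. Fix a pair
$g,g'$. Since $\alpha$ is unbounded, $e$ increases forever, and infinitely many
diagonal steps concern this pair. In all sufficiently late ones, the limit
$w^e$ exceeds the pair's running time, and $\xi(w)\le3/8$.

In such a step, the blocks already fixed are exactly those below $w/2$.
By~\eqref{eq-sum}, the newly generated blocks are within statistical distance
$1/8$ of uniform, counting $\bot$ as a value. By Lemma~\ref{lem-fraction}, the
test accepts with probability at least $1-1/8-3/8=1/2$. So $\mathtt{Find}$
produces blocks and a message $m$ for which $g'(g(m))\ne m$ or
$g(m)\notin\range(f^\omega)$. This failure depends only on blocks that are now
fixed, and hence it holds for the final $\omega$. Since the pair was arbitrary,
$f^\omega$ is scrambling.
\end{proof}

\paragraph{Discussion.}
With a bounded $\alpha$, the conclusion of Theorem~\ref{thm-fixed} would refute
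the unrelativized conjecture. Our proof does not reach that case, because it
selects the string by running the machines that it defeats. What we can say is
that, under DDH or LWE, a proof of the conjecture would have to break down when
the machines are given a public random string. It would also place every
polynomial-time string, including the binary expansion of $\pi$, in the
exceptional set of measure zero in Theorem~\ref{thm-random}.

The uniformity of the isomorphism is essential to our argument. Our scrambling
functions have inverting circuits of polynomial size, although those circuits
cannot be found efficiently from $\omega$. They give no evidence against the
nonuniform isomorphisms considered in~\cite{AW09}. The corresponding problem in
steganography is to find an efficiently samplable channel that resists
stegosystems designed after the seed is drawn. We leave it open.

\appendix

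\section{On Obtaining Lossy Families}\label{app}

We prove Proposition~\ref{prop-families}. In both constructions, outputs are
padded with zeros to length $d\lambda^a$ for a large constant $a$, and $V$ checks
the padding.

\subsection{From DDH}

A string $\gamma$ of $\lambda^{O(1)}$ coins determines, in polynomial time,
primes $P$ and $q$ with $P-1=cq$ and $q\nmid c$, and a generator $g$ of the
subgroup $G\subseteq\Z_P^*$ of order $q$. Our DDH assumption is that, for some
such procedure, the tuples
\[
 (\gamma,g^r,g^s,g^{rs})\qquad\text{and}\qquad(\gamma,g^r,g^s,g^z)
\]
are indistinguishable by polynomial-size circuits, where $\gamma$ is uniform and
$r,s,z$ are uniform in $\Z_q$. We use the matrix function
of~\cite{PW08,FGKRS10}.

\paragraph{The Function.}
Let $b=\lambda^{O(1)}$ bound the bit length of $P$. A string $u$ of $b+4d$ bits
names the residue $v=1+(u\bmod(P-1))$ and the element $v^c\in G$. A key consists
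of $\gamma$ and $3d^2$ such strings. They name the entries of $g^A$ for a matrix
$A\in\Z_q^{3d\times d}$, and we set $F_\kappa(x)=g^{Ax}$.

To find a name for a given $h\in G$, let $cc'\equiv1\pmod q$ and put
$v=h^{c'}z^q$ for uniform $z\in\Z_P^*$. Then $v^c=h$. Choose $u$ uniformly among
the strings that name $v$. The group $\Z_P^*$ is the direct product of $G$ and
the subgroup of $q$th powers. So if $h$ is uniform, then $v$ is uniform, and $u$
is within distance $2^{-4d}$ of uniform.

\paragraph{Invertible Keys.}
$\Inj$ chooses $\gamma$ and $A$ uniformly and outputs $\bot$ if $A$ has rank less
than $d$. This happens with probability at most $q^d\cdot q^{-3d}\le2^{-2d}$.
Otherwise it chooses names for the entries of $g^A$. The circuit $I$ applies a
left inverse of $A$ in the exponent to obtain $g^x$, and compares each entry
with $1$ and $g$. The distance of the key from uniform is at most
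\[
 2^{-2d}+3d^22^{-4d}\le2^{-\lambda-1}.
\]
This leaves room for approximating the uniform choices by coin tosses.

\paragraph{Lossy Keys.}
$\Loss$ instead uses $A_{ij}=r_is_j$, where $r_1=1$ and the other $r_i$ and all
$s_j$ are uniform. The circuit $V$ accepts $(h_1,\dots,h_{3d})$ if $h_1\in G$ and
$h_i=h_1^{r_i}$ for every $i$. It accepts the whole range of $F_\kappa$, and
exactly $q$ strings.

For security, replace the entries $g^{r_is_j}$ with $i\ge2$ by uniform elements,
one at a time. A reduction given $g^{r_i}$ and $g^{s_j}$ can produce all the
other entries by choosing the remaining exponents itself. Each replacement is
thus indistinguishable under DDH. At the end the matrix is uniform, so the key
is statistically close to uniform.

\subsection{From LWE}

Let $\chi$ be the discrete Gaussian of width $2\sqrt\lambda$, truncated to
$[-\lambda,\lambda]$. Our LWE assumption~\cite{Reg09} is that, for every
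polynomially bounded $d$ and every polynomially bounded power of two $Q$, the
pair $(C,\,s^{T}C+e^{T})$ is indistinguishable from uniform by polynomial-size
circuits. Here $C\in\Z_Q^{\lambda\times d}$ and $s\in\Z_Q^\lambda$ are uniform
and $e$ is drawn from $\chi^d$. We use rounding as in~\cite{AKPW13}, with a
trapdoor in the style of~\cite{MP12}.

\paragraph{The Function.}
Put $b=6\lceil\log_2d\rceil+20$, $Q=2^b$ and $M=d(b+5)$. Let $\Delta$ be the
power of two with $Q/(8M)\le\Delta<Q/(4M)$. Since $M\le19d^2$ and
$Q\ge2^{20}d^6$, we have $\Delta\ge2d\lambda M$. A key is a triple
\[
 (C,B,u)\in\Z_Q^{\lambda\times d}\times\Z_Q^{M\times d}\times\Z_Q^M .
\]
Representing residues by $0,\dots,Q-1$, define
\[
 F_\kappa(x)=\bigl(Cx,\ \lfloor(Bx+u)/\Delta\rfloor\bigr).
\]
Because $d\le2^\lambda$, we have $b=O(\lambda)$, and the output has
$O(d\lambda^2)$ bits.

\paragraph{Invertible Keys.}
$\Inj$ chooses $C$, $u$, and the matrix $B_0$ of the first $M_0=d(b+4)$ rows of
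$B$, uniformly. It chooses $R\in\bool^{d\times M_0}$ uniformly and lets the last
$d$ rows be $RB_0+(Q/2)\mathrm{Id}$.

Two distinct binary vectors differ by $\pm1$ in some coordinate, so the maps
$r\mapsto r^TB_0$ form a universal hash family into $\Z_Q^d$. By the leftover
hash lemma, applied to each row of $R$, the distance of the key from uniform is
at most
\[
 d\sqrt{Q^d/2^{M_0}}=d\,2^{-2d}\le2^{-\lambda}.
\]
The output $F_\kappa(x)$ determines each coordinate of $Bx$ with error less than
$\Delta$. Subtracting $R$ times the first $M_0$ coordinates from the last $d$
gives $(Q/2)x$, with error less than $M\Delta<Q/4$ in each coordinate. This
always recovers $x$.

\paragraph{Lossy Keys.}
$\Loss$ chooses $C$, $u$ and $S\in\Z_Q^{M\times\lambda}$ uniformly, and sets
$B=SC+E$, where the entries of $E$ come from $\chi$. By LWE and a hybrid argument
over the rows, this key is indistinguishable from uniform.

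The circuit $V$ accepts $(z,y)$ if, for every $i$, the value $y_i$ equals
$\lfloor v/\Delta\rfloor$ for some residue $v$ within cyclic distance $d\lambda$
of $(Sz+u)_i$. It accepts every value of $F_\kappa$, since $Bx=S(Cx)+Ex$ and the
entries of $Ex$ are at most $d\lambda$ in absolute value.

For fixed $z$, the residues $(Sz+u)_i$ are independent and uniform. Each allows
at most two values of $y_i$, and it allows two with probability at most
$2d\lambda/\Delta\le1/M$. The expected number of accepted pairs is therefore at
most
\[
 Q^\lambda(1+1/M)^M<3Q^\lambda .
\]
By Markov's inequality, except with probability $2^{-\lambda}$ this number is at
most $3(2Q)^\lambda=2^{O(\lambda^2)}$, as required.

\end{document}
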